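\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{hyp}{Assumption}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ee}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Gr\"unbaum inequalities for Monge-Kantorovich superquantiles]{Sharp Gr\"unbaum inequalities for Monge-Kantorovich superquantiles and expected shortfalls}
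\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A center-outward quantile contour of order $\alpha$ encloses probability $\alpha$. We ask how much probability is enclosed by the superquantile and expected shortfall contours of Bercu, Bigot and Thurin. In dimension $d\geq 2$ there is no distribution-free guarantee: the superquantile contour of order $0.99$ can lie in a half-space of probability $0.01$. For log-concave distributions, we prove that the superquantile contour of order $\alpha$ encloses probability at least $e^{-1}\alpha^{-\alpha/(1-\alpha)}>\alpha$, and the expected shortfall contour at least $\alpha/e$. These are the best dimension-free bounds. They extend to $s$-concave distributions, including Student distributions. Among uniform distributions on convex bodies, we find the exact minimum in each dimension and show that only Euclidean balls attain it. We also obtain upper bounds, and consequences for the multivariate conditional value-at-risk.
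\end{abstract}

\maketitle

\noindent \emph{Keywords:} center-outward quantiles, superquantiles, expected shortfall, Gr\"unbaum's inequality, log-concave distributions, Monge-Amp\`ere equation.\\

\noindent\emph{AMS classifications:} 62H05, 60E15, 49Q22, 52A40.

\section{Introduction}

\subsection{The probability enclosed by a superquantile contour}

The superquantile of level $\alpha$ of an integrable real random variable is the mean of its quantile function over $[\alpha,1]$. Quantile functions are nondecreasing, so this number is exceeded with probability at most $1-\alpha$, whatever the distribution. This is why the Conditional-Value-at-Risk (CVaR) is a more cautious risk measure than the Value-at-Risk (VaR).

Bercu, Bigot and Thurin \cite{BBT} carried superquantiles over to $\RR^d$. Let $Q$ be the Monge-Kantorovich (MK), or center-outward, quantile function of a distribution $\nu$ \cite{CGHH,HBCM}. For $0<\alpha<1$ and a unit vector $\varphi$, their superquantile and expected shortfall functions are
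\begin{equation}\label{defSE}
S(\alpha\varphi)=\frac{1}{1-\alpha}\int_\alpha^1 Q(t\varphi)\,dt
\qquad\text{and}\qquad
E(\alpha\varphi)=\frac{1}{\alpha}\int_0^\alpha Q(t\varphi)\,dt .
\end{equation}
As $\varphi$ runs through the sphere, $Q(\alpha\varphi)$, $S(\alpha\varphi)$ and $E(\alpha\varphi)$ describe three contours of order $\alpha$. The first one encloses probability exactly $\alpha$, which gives its meaning to the index. The present paper is about the other two.
\begin{quote}
\emph{How much probability lies inside the superquantile contour and the expected shortfall contour of order $\alpha$?}
\end{quote}
The univariate argument does not apply. The integrals \eqref{defSE} are taken along the sign curves $t\mapsto Q(t\varphi)$, which are not straight, and the average of points outside a region may fall inside it.

\subsection{Background on Gr\"unbaum's inequality}

On the real line, the conversion of a CVaR into a probability level has been studied by Li and Wang \cite{LW}. It amounts to locating the mean of a tail among its quantiles, which is also the subject of Gr\"unbaum's inequality \cite{Gru}: a half-space containing the centroid of a convex body of $\RR^d$ contains a fraction at least $(d/(d+1))^d$ of its volume. The constant becomes $1/e$ for log-concave distributions \cite{LV}, and $(1+s)^{-1/s}$ for $s$-concave distributions with $s>-1$ \cite{BOS,MSZ}. The equality cases are described in \cite{FLLMT}, and entropic and spherical versions appear in \cite{FGR,MRTY}. These results concern one barycenter and one cut. Our question involves a barycenter for each sign curve, and the closed hypersurface that these barycenters form. We are not aware of any earlier bound on its probability content for $d\geq2$.

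Our main tool is the concavity of Jacobians under averaging of monotone maps. It comes from McCann's proof of the Brunn-Minkowski inequality \cite{Mc97}, see also \cite{CMS}. Averages of optimal maps with a common source are used in \cite{ADM} and \cite[Chapter 9]{AGS}, and related density bounds for Wasserstein barycenters are proved in \cite{AC,KP}. What makes this tool applicable is that each contour in \eqref{defSE} is the image of the unit sphere by an average of the monotone maps $u\mapsto Q(tu)$. For the spherical uniform reference, the weighted Jacobians of these maps are all proportional.

\subsection{Main contributions}

Write $\DD_\alpha$ and $\CC^e_\alpha$ for the regions enclosed by the superquantile and expected shortfall contours of order $\alpha$. We first show that, for $d\geq 2$, the probability $\nu(\DD_\alpha)$ can be arbitrarily small at any given level, even under the regularity assumptions of \cite{BBT}. The multivariate CVaR of level $0.99$ can then be smaller than the multivariate VaR of level $0.01$.

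Our main result is that convexity restores a guarantee. For every log-concave density on $\RR^d$,
\begin{equation}\label{introLC}
\nu(\DD_\alpha)\geq \frac1e\,\alpha^{-\alpha/(1-\alpha)}
\qquad\text{and}\qquad
\nu(\CC^e_\alpha)\geq\frac{\alpha}{e}.
\end{equation}
The first bound exceeds $\alpha$, and equals $1-(1-\alpha)/2+O((1-\alpha)^2)$ near $1$. Neither bound can be improved independently of $d$. With the left-to-right reference measure of \cite{BBT}, both are attained in every dimension. For the uniform distribution on a convex body, we obtain
\begin{equation}\label{introK}
\nu(\DD_\alpha)\geq\Big(\frac{d}{d+1}\cdot\frac{1-\alpha^{1+1/d}}{1-\alpha}\Big)^d
\qquad\text{and}\qquad
\nu(\CC^e_\alpha)\geq\Big(\frac{d}{d+1}\Big)^d\alpha .
\end{equation}
The constant is that of Gr\"unbaum, but the extremal bodies are no longer cones. Equality at a single level forces the body to be a Euclidean ball, so that even ellipsoids are excluded. We prove this by a reduction to the classification of self-similar Gauss curvature flows \cite{And,BCD,IM}.

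We complement these results with upper bounds. We also show that, for a Gaussian distribution in any dimension, the mean squared distance between $S$ and $Q$ is at most twice the largest eigenvalue of the covariance matrix.

\subsection{Outline of the paper}

Section \ref{sec:content} describes the two regions and contains the counterexample, the lower bounds, the equality case and the upper bounds. Section \ref{sec:ref} treats the left-to-right reference measure. Section \ref{sec:risk} draws the consequences for risk measurement, and Section \ref{sec:conclu} lists what remains open.

\section{Probability content of superquantile and expected shortfall regions}\label{sec:content}

\subsection{Main definitions}

Let $\BB=\BB(0,1)$ be the open unit ball. The spherical uniform distribution $U_d$ is the law of $U=R\Phi$, where $R$ and $\Phi$ are independent and uniform on $[0,1]$ and $\Sd$. Its density is the restriction to $\BB$ of
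$$
w(u)=\frac{\Vert u\Vert^{1-d}}{|\Sd|},\qquad u\in\RR^d\setminus\{0\}.
$$
Let $\nu$ be an integrable probability measure. By McCann's theorem \cite{Mc95}, there is a unique convex function $\psi:\BB\to\RR$ with $\psi(0)=0$ whose gradient pushes $U_d$ forward to $\nu$. As in \cite{BBT}, $Q(u)$ is the barycenter of $\partial\psi(u)$. It belongs to the closed convex hull of the support of $\nu$.

Following \cite{BBT}, we write $\nu\in\mathcal P_*(\RR^d)$ if $Q$ is a homeomorphism from $\BB\setminus\{0\}$ onto its image. By \cite{BGH}, this holds when $\nu$ is supported on a convex body and has a density bounded away from $0$ and $\infty$ there. For $\nu\in\mathcal P_*(\RR^d)$, the potential $\psi$ is $C^1$ away from the origin. It is also strictly convex, because $Q$ would be constant along any open segment of $\BB\setminus\{0\}$ on which $\psi$ is affine.

\begin{definition}
For a probability measure $m$ on $]0,1]$ and $u\in\BB$, let
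$$
Q_m(u)=\int Q(tu)\,dm(t),\qquad \psi_m(u)=\int\frac{\psi(tu)}{t}\,dm(t),\qquad \DD(m)=\partial\psi_m(\BB).
$$
For $0\leq\alpha<1$, let $m_\alpha$ be uniform on $]\alpha,1]$ and set $\DD_\alpha=\DD(m_\alpha)$. For $0<\alpha\leq1$, set $\CC^e_\alpha=\partial\psi_{m_0}(\BB(0,\alpha))$. Equivalently, $\CC^e_\alpha=\DD(m)$ with $m$ uniform on $]0,\alpha]$.
\end{definition}

We use the same formula for $Q_m$ on $\Sd$ whenever it converges. With this notation, \eqref{defSE} reads
\begin{equation}\label{SEm}
E(u)=Q_{m_0}(u)\qquad\text{and}\qquad S(\alpha\varphi)=Q_{m_\alpha}(\varphi).
\end{equation}
The first identity is already used in \cite{BBT} to relate $E$ to $\psi$. By the second one, the superquantile contour of order $\alpha$ is $\Sigma_\alpha=Q_{m_\alpha}(\Sd)$. The set $\DD_0=\CC^e_1$ is the central area covered by all the expected shortfall contours.

Our positive results hold under the following shape constraint, where $-1<s\leq1/d$ and $1/\gamma=1/s-d$.

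\begin{hyp}\label{hypS}
The measure $\nu$ has a density $f$ which is positive on an open convex set $\XX$ and zero elsewhere. On $\XX$, the function $f$ is constant if $s=1/d$, $f^\gamma$ is concave if $0<s<1/d$, $\log f$ is concave if $s=0$, and $f^\gamma$ is convex if $s<0$.
\end{hyp}

These are the absolutely continuous $s$-concave distributions of Borell \cite{Bo74,Bo75}. They have compact support if $s>0$, all moments if $s=0$, and moments of every order less than $-1/s$ if $s<0$. A multivariate Student distribution with $k>1$ degrees of freedom corresponds to $s=-1/k$. The bounds will involve the power means
$$
M_s(m)=\Big(\int t^s\,dm(t)\Big)^{1/s},\qquad M_0(m)=\exp\Big(\int\log t\,dm(t)\Big).
$$
We set $G_s(\alpha)=M_s(m_\alpha)$ and $c_s=G_s(0)$, that is
\begin{equation}\label{defG}
G_s(\alpha)=\Big(\frac{1-\alpha^{1+s}}{(1+s)(1-\alpha)}\Big)^{1/s},\qquad c_s=(1+s)^{-1/s},
\end{equation}
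with $G_0(\alpha)=e^{-1}\alpha^{-\alpha/(1-\alpha)}$ and $c_0=1/e$. Being a mean over $]\alpha,1]$, $G_s(\alpha)$ is larger than $\alpha$.

\subsection{Monotonicity properties}

For $r<1$, let $L(r)<\infty$ be the largest norm of a subgradient of $\psi$ on the closed ball of radius $r$.

\begin{lem}\label{lem:convex}
The function $\psi_m$ is finite and convex on $\BB$, and $Q_m(u)\in\partial\psi_m(u)$ for every $u\in\BB$. In particular, $E$ is itself a center-outward quantile function.
\end{lem}

\begin{proof}
Both $|\psi(tu)|/t$ and $\Vert Q(tu)\Vert$ are at most $L(\Vert u\Vert)$. It remains to integrate the inequality $t^{-1}\psi(tv)\geq t^{-1}\psi(tu)+\langle Q(tu),v-u\rangle$ against $m$.
\end{proof}

Thus $\CC^e_\alpha$ is the expected shortfall region $E(\BB(0,\alpha))$ of \cite{BBT}, completed at the points where $\psi_{m_0}$ is not differentiable. Our bounds hold with or without this completion. The next statement identifies $\DD_\alpha$. Its moment condition is the one used in \cite{DM} to bound Brenier potentials.

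\begin{prop}\label{prop:jordan}
Let $d\geq2$ and let $\nu\in\mathcal P_*(\RR^d)$ have a finite moment of some order $p>d$. For $0\leq\alpha<1$, the map $Q_{m_\alpha}$ is a homeomorphism from $\Sd$ onto $\Sigma_\alpha$, and $\DD_\alpha$ is the bounded connected component of $\RR^d\setminus\Sigma_\alpha$.
\end{prop}

\begin{proof}
Write $m=m_\alpha$. Let $\Vert u\Vert\leq r$ and $y\in\partial\psi(u)$. By monotonicity,
\begin{equation}\label{cone}
\Vert Q(v)\Vert\geq\tfrac12\Vert y\Vert\quad\text{whenever } v\neq u \text{ and }\langle y,v-u\rangle\geq\tfrac12\Vert y\Vert\,\Vert v-u\Vert .
\end{equation}
These points $v$ fill a fixed proportion of $\BB(u,1-r)$, and $w$ is bounded below on $\BB$. Hence $L(r)\leq C(1-r)^{-d/p}$, which is integrable on $[0,1[$. It follows that $\psi_m$ is Lipschitz, so that $\DD_\alpha$ is bounded. By dominated convergence, $Q_m$ is continuous on $\overline\BB\setminus\{0\}$. In particular, $\partial\psi_m(u)=\{Q_m(u)\}$ for $u\in\BB\setminus\{0\}$.

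Since $\psi$ is strictly convex, so is $\psi_m$, and $\langle Q_m(u)-Q_m(v),u-v\rangle>0$ for distinct $u,v\in\overline\BB$. Therefore $Q_m$ is injective on $\Sd$, which proves the first claim. Next, let $u\in\BB$, $x\in\partial\psi_m(u)$, $\varphi\in\Sd$ and $v=(u+\varphi)/2$. Then
$$
\langle x,\varphi-u\rangle\leq\langle Q_m(v),\varphi-u\rangle<\langle Q_m(\varphi),\varphi-u\rangle,
$$
so that $\DD_\alpha$ and $\Sigma_\alpha$ are disjoint.

The set $\DD_\alpha$ is open. Indeed, $\psi_m-\langle x,\cdot\rangle$ is strictly larger on a small sphere around $u$ than at $u$. This remains true for $x'$ close to $x$, so $\psi_m-\langle x',\cdot\rangle$ has a minimum inside that sphere, and $x'\in\DD_\alpha$. Finally, suppose that $x_n\in\partial\psi_m(u_n)$ converges to $x\notin\DD_\alpha$. Along a subsequence, $u_n$ converges. The graph of $\partial\psi_m$ is closed over $\BB$, so the limit lies on $\Sd$, and then $x\in\Sigma_\alpha$. Hence $\DD_\alpha$ is a nonempty bounded set which is open and closed in $\RR^d\setminus\Sigma_\alpha$. The Jordan-Brouwer theorem concludes the proof.
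\end{proof}

\begin{rem}
The superquantile region of \cite{BBT} is $\CC^s_\alpha=\bigcup_{0<r<\alpha}\Sigma_r$, which typically has a hole. In the setting of Proposition \ref{prop:jordan}, one has $\DD_\alpha\subset\overline{\DD_0}\cup\CC^s_\alpha$. Indeed, $\Sigma_0$ and $\Sigma_\alpha$ have different winding numbers around a point of $\DD_\alpha\setminus\overline{\DD_0}$, so the homotopy $(\Sigma_r)$ passes through it. Our lower bounds therefore apply to the union of $\CC^s_\alpha$ with the closed central area.
\end{rem}

We need two more lemmas. The first one is a standard form of the area formula. Second derivatives of convex functions are taken in the sense of Alexandrov, and exist almost everywhere.

\begin{lem}\label{lem:area}
Let $\nu$ have density $f$, and let $\phi$ be a finite convex function on an open convex set $\Omega$. Let $\Omega_\phi$ be the set of points at which $D^2\phi$ exists and is positive definite.
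\begin{enumerate}
\item[(i)] If $u\in\Omega_\phi$ and $\nabla\phi(u)\in\partial\phi(v)$, then $v=u$.
\item[(ii)] For every Borel set $A\subset\Omega$, $\ \nu\big(\nabla\phi(A\cap\Omega_\phi)\big)=\int_A f(\nabla\phi)\det D^2\phi\,du$.
\end{enumerate}
\end{lem}

\begin{proof}
A common subgradient at $u$ and $v\neq u$ would make $\phi$ affine on $[u,v]$, which contradicts $D^2\phi(u)>0$. Thus $\nabla\phi$ is injective on $\Omega_\phi$ and differentiable at each of its points, and (ii) is the area formula, see \cite[Section 5.5]{AGS}.
\end{proof}

\begin{lem}\label{lem:jac}
Suppose that Assumption \ref{hypS} holds. Let $t\mapsto x_t\in\XX$ and $t\mapsto H_t$ be $m$-integrable, where each $H_t$ is a symmetric positive definite matrix. Suppose that $f(x_t)\det H_t=ct$ for $m$-almost every $t$, with $c>0$. Then
$$
f\Big(\int x_t\,dm\Big)\,\det\Big(\int H_t\,dm\Big)\geq c\,M_s(m).
$$
When $s=1/d$, equality implies that $m$-almost all the $H_t$ are proportional.
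\end{lem}

\begin{proof}
Let $\bar x\in\XX$ and $\bar H$ be the two integrals, and put $a_t=f(x_t)$ and $b_t=\det H_t$. Denote by $[\,\cdot\,]_q$ the power mean of order $q$ with respect to $m$. The arithmetic-geometric mean inequality, applied to the eigenvalues of $\bar H^{-1/2}H_t\bar H^{-1/2}$, gives
$$
\Big(\frac{\det H_t}{\det\bar H}\Big)^{1/d}\leq\frac1d\tr(\bar H^{-1}H_t),
$$
with equality only if $H_t$ is a multiple of $\bar H$. Integration yields Minkowski's inequality
\begin{equation}\label{minkowski}
\det\bar H\geq[b]_{1/d}.
\end{equation}
This settles the case $s=1/d$, in which $f$ is constant on $\XX$.

If $s<1/d$, Jensen's inequality gives $f(\bar x)\geq[a]_\gamma$, where $\gamma=0$ for $s=0$. We may assume that $M_s(m)>0$, and it suffices to check that $[a]_\gamma[b]_{1/d}\geq[ab]_s$. For $s>0$, this is H\"older's inequality, since $1/s=1/\gamma+d$. For $s<0$, it is H\"older's inequality for the product $a^{-1}=b\cdot(ab)^{-1}$, since $1/|\gamma|=d+1/|s|$. For $s=0$, it follows from $[b]_{1/d}\geq[b]_0$ and $[a]_0[b]_0=[ab]_0$.
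\end{proof}

\subsection{Main results}

We begin by showing that some restriction on the shape of $\nu$ is needed.

\begin{thm}\label{thm:counter}
Let $d\geq2$, $0<\ee<1$ and $\xi\in\Sd$. There exist a distribution $\nu$ supported on a ball, with a density bounded away from $0$ and $\infty$ there, and a number $c$ such that
$$
\langle S(u),\xi\rangle\leq c\quad\text{for }0<\Vert u\Vert\leq1-\ee,
\qquad\text{and}\qquad
\nu\big(\{x:\langle x,\xi\rangle\leq c\}\big)<\ee .
$$
In particular, $\nu(\DD_\alpha)<\ee$ for every $\alpha\leq1-\ee$.
\end{thm}

\begin{proof}
We work in an orthonormal basis whose first vector is $\xi$. The second coordinate of $U$ has no atom. By removing from $[-1,1]$ short open intervals around the rational numbers, we obtain a closed set $F$ which contains no rational number, and which contains this coordinate with probability larger than $1-\ee$. Let $g\leq0$ be a smooth function on $\RR$ whose zero set is exactly $F$. The function
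$$
(\alpha,v)\mapsto\frac1{1-\alpha}\int_\alpha^1g(tv)\,dt
$$
is continuous on $[0,1-\ee]\times[-1,1]$. It is negative there, because the segment between $\alpha v$ and $v$ always contains a rational number. Hence it is at most $-3\eta$ for some $\eta>0$. Set
$$
\psi^0(u)=u_1\,g(u_2)+\frac\eta2u_1^2+\frac N2\sum_{k=2}^du_k^2,\qquad N>\sup_{[-1,1]}\Big(|g''|+\frac{(g')^2}{\eta}\Big).
$$
The Hessian of $\psi^0$ is positive definite on $\overline\BB$. Thus $Q^0=\nabla\psi^0$ is the quantile function of the compactly supported measure $\nu^0=Q^0_{\#}U_d$. Its first coordinate is $g(u_2)+\eta u_1$. Consequently,
\begin{equation}\label{counter0}
\langle S^0(u),\xi\rangle\leq-2\eta\quad\text{for }0<\Vert u\Vert\leq1-\ee,\qquad \nu^0(\{x_1\geq-\eta\})>1-\ee .
\end{equation}

It remains to regularize $\nu^0$. Fix a ball containing its support in its interior. By mollifying $\nu^0$ and mixing it with a small multiple of the uniform distribution on that ball, we obtain measures $\nu^n\to\nu^0$ whose densities have the required form. Their potentials $\psi^n$ are uniformly Lipschitz. Any limit of a subsequence is convex, and its gradient is the almost everywhere limit of the $\nabla\psi^n$. This gradient pushes $U_d$ forward to $\nu^0$, so the limit is $\psi^0$ by uniqueness.

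Since $\psi^0$ is $C^1$, the maps $Q^n$ converge to $Q^0$ locally uniformly in $\BB$ \cite[Theorem 24.5]{Roc}. They are uniformly bounded, so $S^n\to S^0$ uniformly on $\{0<\Vert u\Vert\leq1-\ee\}$. By \eqref{counter0} and the Portmanteau theorem, $\nu=\nu^n$ and $c=-3\eta/2$ are suitable for $n$ large. The last claim follows from Proposition \ref{prop:jordan}, since $\DD_\alpha$ lies in the convex hull of $\Sigma_\alpha$.
\end{proof}

Under Assumption \ref{hypS}, the law of $Q_m(U)$ cannot concentrate on a set of small probability in this way.

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{hypS} holds. For every probability measure $m$ on $]0,1]$ and every Borel set $A\subset\RR^d$,
\begin{equation}\label{domination}
\nu(A)\geq M_s(m)\,\PP\big(Q_m(U)\in A\big).
\end{equation}
In particular, with the constants \eqref{defG},
\begin{equation}\label{lower}
\nu(\DD_\alpha)\geq G_s(\alpha)\quad(0\leq\alpha<1),\qquad\qquad\nu(\CC^e_\alpha)\geq c_s\,\alpha\quad(0<\alpha\leq1).
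\end{equation}
\end{thm}

\begin{proof}
By McCann's Jacobian equation \cite[Theorem 4.4]{Mc97}, there is a Borel null set $\mathcal N$ such that, for $v\in\BB\setminus\mathcal N$, the Hessian $D^2\psi(v)$ exists, $Q(v)\in\XX$, and
$$
f(Q(v))\det D^2\psi(v)=w(v).
$$
Each set $t^{-1}\mathcal N$ is null. By Fubini's theorem, almost every $u\in\BB$ satisfies $tu\notin\mathcal N$ for $m$-almost every $t$. Fix such a point $u$, at which $D^2\psi_m$ also exists, and set
$$
x_t=Q(tu),\qquad H_t=t\,D^2\psi(tu).
$$
Since $w$ is homogeneous of degree $1-d$,
\begin{equation}\label{scaling}
f(x_t)\det H_t=t^d\,w(tu)=t\,w(u).
\end{equation}
For $\xi\in\RR^d$ and small $h>0$,
\begin{multline*}
\frac{\psi_m(u+h\xi)+\psi_m(u-h\xi)-2\psi_m(u)}{h^2}\\
=\int t\,\frac{\psi(tu+th\xi)+\psi(tu-th\xi)-2\psi(tu)}{(th)^2}\,dm(t).
\end{multline*}
The integrand is nonnegative. By Fatou's lemma, $H_t$ is $m$-integrable and, as symmetric matrices,
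\begin{equation}\label{fatou}
D^2\psi_m(u)\geq\int H_t\,dm(t).
\end{equation}
Combining \eqref{scaling} and \eqref{fatou} with Lemma \ref{lem:jac}, we obtain
\begin{equation}\label{pointwise}
f(Q_m(u))\det D^2\psi_m(u)\geq M_s(m)\,w(u)\qquad\text{for almost every }u\in\BB .
\end{equation}
Now integrate \eqref{pointwise} over $Q_m^{-1}(A)$. By Lemmas \ref{lem:convex} and \ref{lem:area}, the left-hand side gives the $\nu$-measure of a subset of $A$. This proves \eqref{domination}.

The set $\DD(m)$ is $\sigma$-compact and contains $Q_m(\BB)$, so $\nu(\DD(m))\geq M_s(m)$. Taking $m$ uniform on $]\alpha,1]$, and then on $]0,\alpha]$, gives \eqref{lower}.
\end{proof}

The cases $s=0$ and $s=1/d$ are \eqref{introLC} and \eqref{introK}. Inequality \eqref{domination} contains more: for a log-concave $\nu$, the law of $E(U)$ has a density at most $e$ with respect to $\nu$.

\begin{rem}
The Brunn-Minkowski inequality bounds from below the measure of the Minkowski average of the quantile regions. This does not imply \eqref{lower}, because $Q_m(\BB)$ is only a subset of that average.
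\end{rem}

\begin{rem}
Suppose that $\lambda\leq f\leq\Lambda$ on a convex body and $f=0$ elsewhere. Then \eqref{minkowski}, \eqref{scaling} and \eqref{fatou} give $\nu(\DD(m))\geq(\lambda/\Lambda)M_{1/d}(m)$. The ratio $\Lambda/\lambda$ must therefore tend to infinity as $\ee\to0$ in Theorem \ref{thm:counter}.
\end{rem}

We now turn to the equality case.

\begin{thm}\label{thm:ball}
Let $d\geq2$ and let $\nu$ be uniform on a convex body $K$. If $K$ is a Euclidean ball, both inequalities \eqref{introK} are equalities at every level. Conversely, if the first one is an equality for some $\alpha\in[0,1[$, or the second one for some $\alpha\in\,]0,1]$, then $K$ is a Euclidean ball.
\end{thm}

The proof uses the following classification, due to Andrews \cite{And} for $d=2$ and to Brendle, Choi and Daskalopoulos \cite{BCD} for $d\geq3$. It is the case $p=-1$ of \cite[Theorem 4.1]{IM}.

\begin{lem}[\cite{And,BCD,IM}]\label{lem:soliton}
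Let $d\geq2$. Consider a smooth convex body of $\RR^d$ with positive Gauss curvature, containing the origin in its interior, and let $h$ be its support function. Suppose that the Gauss curvature at the point with outer normal $\varphi$ is a constant multiple of $h(\varphi)^2$. Then the body is a ball centered at the origin.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
For the unit ball, $Q(u)=\Vert u\Vert^{1/d-1}u$. Hence $\DD(m)$ is the ball of radius $\int t^{1/d}dm$, whose probability is $M_{1/d}(m)$. Other balls follow by translation and dilation.

Conversely, suppose that $\nu(\DD(m))=M_{1/d}(m)$, where $m$ is uniform on an interval $]a,b]\subset\,]0,1]$.

\smallskip
\emph{Step 1: the Hessian is homogeneous.} Since $\nu\in\mathcal P_*(\RR^d)$, the map $Q$ is injective on $\BB\setminus\{0\}$, with values in $K$. Therefore $|Q(A)|=|K|\,U_d(A)$ for Borel sets $A\subset\BB\setminus\{0\}$. In other words, $\psi$ is a strictly convex Alexandrov solution of
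\begin{equation}\label{MA}
\det D^2\psi=|K|\,w\qquad\text{in }\BB\setminus\{0\}.
\end{equation}
The right-hand side is positive and real analytic. By the interior regularity theory of Pogorelov and Caffarelli, strictly convex solutions with a smooth positive right-hand side are smooth, see \cite{Fig}. The equation is then elliptic, and $\psi$ is real analytic in $\BB\setminus\{0\}$ by \cite{Mor}. Write $H=D^2\psi$.

By Lemma \ref{lem:area}, the integral over $\BB$ of the left-hand side of \eqref{pointwise} is at most $\nu(\DD(m))$. So \eqref{pointwise} is an equality almost everywhere. By Lemma \ref{lem:jac}, for almost every $u$, the matrix $H/(\det H)^{1/d}$ is constant on $\{tu:a<t<b\}$. By analyticity, it is constant on the whole radius through $u$. By continuity, it is constant on every radius. In view of \eqref{MA}, $H$ is homogeneous of degree $1/d-1$.

\smallskip
\emph{Step 2: the potential is homogeneous.} By the symmetry of third derivatives and Euler's identity, the differential of $u\mapsto H(u)u$ is
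$$
H+\sum_{k=1}^du_k\,\partial_kH=\frac1d\,H .
$$
Thus $Q(u)-d\,H(u)u$ has zero differential on the connected set $\BB\setminus\{0\}$, and it is constant. After a translation of $K$, we may assume that $Q(u)=d\,H(u)u$. Then $Q$ is homogeneous of degree $1/d$, and
$$
\psi(u)=\int_0^1\langle Q(tu),u\rangle\,dt=\frac{d^2}{d+1}\,\langle H(u)u,u\rangle>0\qquad(u\neq0)
$$
is homogeneous of degree $q=1+1/d$. Extend $\psi$ to $\RR^d$ by homogeneity and write $\psi=h^q/q$. The function $h$ is homogeneous of degree $1$, smooth and positive away from the origin, and it has convex sublevel sets. It is therefore the support function of a convex body $W$ containing the origin in its interior.

\smallskip
\emph{Step 3: the body $W$ is a ball.} We have
$$
H=h^{q-1}D^2h+(q-1)\,h^{q-2}\,\nabla h\otimes\nabla h .
$$
For $\varphi\in\Sd$, $D^2h(\varphi)\varphi=0$ and $\langle\nabla h(\varphi),\varphi\rangle=h(\varphi)$. Let $J(\varphi)$ be the determinant of the restriction of $D^2h(\varphi)$ to $\varphi^\perp$. The formula $\det(B+y\otimes y)=\det B+\langle\operatorname{adj}(B)y,y\rangle$ gives
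$$
\det H(\varphi)=(q-1)\,h^{q-2}\,h^2\,h^{(q-1)(d-1)}J=\frac1d\,h(\varphi)^2J(\varphi).
$$
By \eqref{MA}, $h^2J$ is a positive constant on $\Sd$. Hence $\partial W$ is smooth, and its Gauss curvature $1/J$ is a constant multiple of $h^2$. By Lemma \ref{lem:soliton}, $h$ is a multiple of the Euclidean norm. Then $Q(u)$ is a constant multiple of $\Vert u\Vert^{1/d-1}u$, and $K$ is a ball.
\end{proof}

\begin{rem}[Optimality for log-concave distributions]\label{rem:opt}
For $0<t\leq1$ and $s>0$, one has $t^s\leq1+s\log t+(s\log t)^2/2$. Since $\int(\log t)^2dm_\alpha\leq2$, this gives $G_{1/d}(\alpha)\leq e^{1/d}G_0(\alpha)$. Uniform distributions on balls are log-concave. Hence the bounds \eqref{introLC} are within a factor $e^{1/d}$ of the best ones in dimension $d$, and they are the best dimension-free bounds at every level.
\end{rem}

Our last result in this section shows that the two regions also leave some probability outside.

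\begin{thm}\label{thm:upper}
Under Assumption \ref{hypS}, $\nu(\CC^e_\alpha)\leq1-c_s(1-\alpha)$. If moreover $s>0$, then
$$
\nu(\DD_\alpha)\leq1-\frac{s\,c_s}{1+s}\,(1-\alpha).
$$
In particular, for the uniform distribution on any convex body of $\RR^d$,
\begin{equation}\label{twosided}
\frac{1-\alpha}{e(d+1)}\leq1-\nu(\DD_\alpha)\leq\Big(1-\frac1e\Big)(1-\alpha).
\end{equation}
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:area} to $\phi=\psi_{m_0}$ and $A=\BB\setminus\BB(0,\alpha)$. By (i), the set $\nabla\phi(A\cap\Omega_\phi)$ does not meet $\CC^e_\alpha$. By (ii) and \eqref{pointwise}, its probability is at least $c_s(1-\alpha)$. This is the first claim.

For $\DD_\alpha$, the whole unit ball is already in use, and we have to go beyond it. Let $s>0$, so that $K=\overline\XX$ is compact. The formula
$$
\psi(u)=\sup_{v\in\BB}\big\{\psi(v)+\langle Q(v),u-v\rangle\big\}
$$
extends $\psi$ to a finite convex function on $\RR^d$ whose subgradients all lie in $K$. With $m=m_\alpha$, the functions $\psi_m$ and $Q_m$ extend accordingly, and $\partial\psi_m(\BB)$ is unchanged.

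Let $\Vert u\Vert=1/b$ with $\alpha<b<1$. Let $m'$ be uniform on $]\alpha,b[$, and put $\theta=(b-\alpha)/(1-\alpha)$. The point $tu$ belongs to $\BB$ for $t<b$. Hence, for almost every such $u$, \eqref{scaling} holds for $m'$-almost every $t$. The proof of \eqref{fatou}, in which we discard the nonnegative contribution of $t\geq b$, gives
$$
D^2\psi_m(u)\geq\theta\int H_t\,dm'(t).
$$
Moreover, $Q_m(u)=\theta\bar x+(1-\theta)y$ with $\bar x=\int x_t\,dm'\in\XX$ and $y\in K$. As $f^\gamma$ is concave and nonnegative, $f(Q_m(u))\geq\theta^{1/\gamma}f(\bar x)$. This also holds for $s=1/d$, where $1/\gamma=0$. Lemma \ref{lem:jac} now yields
$$
f(Q_m(u))\det D^2\psi_m(u)\geq\theta^{1/s}M_s(m')\,w(u)\geq\theta^{1/s}c_s\,b\,w(u),
$$
because the power mean over $]\alpha,b[$ is at least the one over $]0,b[$.

We apply Lemma \ref{lem:area} on $\Omega=\RR^d$ to the set of these points $u$. The integral of $w$ over each centered sphere is $1$, and $r=1/b$ gives $|dr|=db/b^2$. Therefore
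$$
1-\nu(\DD_\alpha)\geq c_s\int_\alpha^1\Big(\frac{b-\alpha}{1-\alpha}\Big)^{1/s}\frac{db}{b}\geq\frac{s\,c_s}{1+s}\,(1-\alpha).
$$
The left inequality in \eqref{twosided} follows from $c_{1/d}\geq1/e$. For the right one, $G_0(\alpha)$ is the geometric mean of $\alpha+(1-\alpha)R$. It is thus concave in $\alpha$, and $G_{1/d}(\alpha)\geq G_0(\alpha)\geq\alpha+(1-\alpha)/e$.
\end{proof}

\section{The left-to-right reference measure}\label{sec:ref}

The risk measures of \cite{BBT} are also defined with the reference $U_d^+$, which is $U_d$ conditioned on $\BB_+=\BB\,\cap\,]0,\infty[^d$. In this section $U$ has law $U_d^+$, and $Q=\nabla\psi$ pushes $U_d^+$ forward to $\nu$. The identities \eqref{SEm} are unchanged. The origin is now a boundary point, so we fix $u_0\in\BB_+$ and put
$$
\psi_m(u)=\int\frac{\psi(tu)-\psi(tu_0)}{t}\,dm(t),\qquad\DD(m)=\partial\psi_m(\BB_+).
$$
As before, $\DD_\alpha$ and $\CC^e_\alpha$ correspond to $m$ uniform on $]\alpha,1]$ and on $]0,\alpha]$.

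\begin{thm}\label{thm:plus}
With reference $U_d^+$ and under Assumption \ref{hypS}, inequality \eqref{domination} holds whenever $m$ is uniform on a subinterval of $]0,1]$, and so do the bounds \eqref{lower}. For every $d\geq1$, there is a log-concave distribution for which both inequalities \eqref{introLC} are equalities at every level.
\end{thm}

\begin{proof}
Since $s>-1$, $\nu$ has a finite moment of some order $p>1$. The law of $tU$ is at most $t^{-1}U_d^+$, so $\EE\Vert Q(tU)\Vert\leq Ct^{-1/p}$. Applying \eqref{cone} to the monotone map $u\mapsto Q(tu)$ shows that, for each compact set $A\subset\BB_+$,
$$
\sup_{u\in A}\Vert Q(tu)\Vert\leq C_A\,\EE\Vert Q(tU)\Vert\leq C_A\,C\,t^{-1/p}.
$$
This bound is $m$-integrable, and Lemma \ref{lem:convex} holds on $\BB_+$. The rest of the proof of Theorem \ref{thm:main} uses only that the domain is open, convex and stable under $u\mapsto tu$, and that the reference density is homogeneous of degree $1-d$. It applies without change.

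For the equality case, let $\nu$ be the image of $U_d^+$ by $Q(u)=(\log u_1,\dots,\log u_d)$. This map is the gradient of the convex function $\sum_k(u_k\log u_k-u_k)$, so it is the quantile function of $\nu$. The density of $\nu$ is proportional to
$$
\exp\Big(\sum_{k=1}^dx_k-\frac{d-1}{2}\log\sum_{k=1}^de^{2x_k}\Big)\qquad\text{on the convex set }\Big\{\sum_{k=1}^de^{2x_k}<1\Big\},
$$
and it is log-concave. Finally, $Q_m(u)=Q(M_0(m)u)$. Thus $\DD(m)$ is the quantile region of order $M_0(m)$, whose probability is $M_0(m)$.
\end{proof}

\begin{rem}[The univariate case]
For $d=1$, the reference $U_1^+$ is uniform on $[0,1]$, and $E(u)\leq\EE[X]$ for all $u$, where $X$ has law $\nu$. Then \eqref{domination} gives $\PP(X\leq\EE[X])\geq c_s$. Linear images of $s$-concave distributions are $s$-concave. The half-space inequalities of \cite{Gru,LV} and \cite[Theorem 1.4]{FLLMT} are therefore the one-dimensional case of Theorem \ref{thm:plus}.
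\end{rem}

\section{Multivariate values at risk}\label{sec:risk}

\subsection{The probability of exceeding the CVaR}

For a vector of losses $X\in\RR^d_+$, the multivariate VaR and CVaR of \cite{BBT} are
$$
\rho^Q_\alpha(X)=\sup_{\Vert u\Vert=\alpha}\Vert Q(u)\Vert_1,\qquad\rho^S_\alpha(X)=\sup_{\Vert u\Vert=\alpha}\Vert S(u)\Vert_1 .
$$
The results above tell us when the second one covers the total loss $\Vert X\Vert_1$.

\begin{cor}\label{cor:risk}
\begin{enumerate}
\item[(i)] If the law of $X\in\RR^d_+$ satisfies Assumption \ref{hypS}, then, for either reference $U_d$ or $U_d^+$,
$$
\PP\big(\Vert X\Vert_1\leq\rho^S_\alpha(X)\big)\geq G_s(\alpha)>\alpha .
$$
\item[(ii)] Let $d\geq2$ and $0<\ee<1$. With reference $U_d$, there is a bounded vector $X\in\RR^d_+$ with law in $\mathcal P_*(\RR^d)$ such that, for all $0<\alpha\leq1-\ee$,
$$
\PP\big(\Vert X\Vert_1\leq\rho^S_\alpha(X)\big)<\ee\qquad\text{and}\qquad\rho^S_\alpha(X)<\rho^Q_\ee(X).
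$$
\end{enumerate}
\end{cor}

\begin{proof}
Let $\mathbf 1=(1,\dots,1)$, so that $\Vert x\Vert_1=\langle x,\mathbf 1\rangle$ on $\RR^d_+$. Given $u$ in $\BB$ or $\BB_+$, the half-line $u+\RR_+\mathbf 1$ meets the sphere at a point $\varphi$. By monotonicity,
\begin{equation}\label{maxprinciple}
\Vert Q(tu)\Vert_1\leq\Vert Q(t\varphi)\Vert_1\qquad(0<t<1).
\end{equation}
Integration against $m_\alpha$ gives $\Vert Q_{m_\alpha}(u)\Vert_1\leq\rho^S_\alpha(X)$. Then (i) follows from \eqref{domination}.

For (ii), take $\xi=\mathbf 1/\sqrt d$ in Theorem \ref{thm:counter} and translate the resulting distribution into $\RR^d_+$, which translates $S$ by the same vector. This gives the first inequality. By \eqref{maxprinciple} with $t=\ee$, we have $\PP(\Vert X\Vert_1\leq\rho^Q_\ee(X))\geq\ee$, and the second inequality follows.
\end{proof}

Table \ref{tab} gives some values of the guaranteed probability. They depend very little on $s$ at the levels used in risk measurement.

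\begin{table}[h]
\centering
\begin{tabular}{|l|ccccc|}
\hline
Level $\alpha$ & $0$ & $0.25$ & $0.5$ & $0.75$ & $0.9$\\
\hline
Planar convex body, $s=1/2$ & 0.444 & 0.604 & 0.742 & 0.873 & 0.949\\
Log-concave, $s=0$ & 0.367 & 0.583 & 0.735 & 0.872 & 0.949\\
Student with $k=3$, $s=-1/3$ & 0.296 & 0.569 & 0.730 & 0.871 & 0.949\\
\hline
\end{tabular}
\medskip
\caption{The lower bound $G_s(\alpha)$, rounded down.}
\label{tab}
\end{table}

\subsection{The mean excess in high dimension}

We return to the reference $U_d$. The difference $S-Q$ is the multivariate analogue of the mean excess function. By \eqref{domination}, averages along sign curves remain typical points of $\nu$. In high dimension, this forces $S$ and $E$ to stay close to $Q$.

The proof below borrows two ideas. The comparison of second moments is used by Eldan and Klartag \cite{EK} for the stability of the Brunn-Minkowski inequality. Inequality \eqref{talagrand} is an instance of the generalized Talagrand inequality, which Kolesnikov \cite[Section 4]{Kol} applies to translations of the source, whereas we apply it to dilations.

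\begin{thm}\label{thm:excess}
Let $\nu$ have a log-concave density $f$, and let $X=Q(U)$ with $U=R\Phi$. Then
\begin{equation}\label{isometry}
\EE\Vert S(U)-Q(U)\Vert^2=\EE\Vert E(U)-Q(U)\Vert^2=\EE\big\Vert X-\EE[X\,|\,\Phi]\big\Vert^2 .
\end{equation}
This common value $\Delta$ satisfies $\Delta\leq2\pi\sqrt{\Var(\Vert X\Vert^2)}$. If $-\log f-\kappa\Vert\cdot\Vert^2/2$ is convex for some $\kappa>0$, then $\Delta\leq2/\kappa$.
\end{thm}

\begin{proof}
For $y\in L^2(0,1)$, let $z(r)=r^{-1}\int_0^ry$. Then $(rz^2)'=y^2-(y-z)^2$, and $rz(r)^2\leq\int_0^ry^2$ tends to $0$ with $r$. This gives the classical identity $\int_0^1(y-z)^2=\int_0^1y^2-(\int_0^1y)^2$, see \cite{EJ}. Applying it to the coordinates of $t\mapsto Q(t\varphi)$ and of $t\mapsto Q((1-t)\varphi)$ proves \eqref{isometry}.

For $0<a<1$, let $\tau(a)=\EE\Vert Q(U)-Q(aU)\Vert^2$. Writing the variance as a double integral and substituting $t=ar$, we get
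\begin{equation}\label{Delta}
\Delta=\EE\int_0^1\!\!\int_0^r\Vert Q(r\Phi)-Q(t\Phi)\Vert^2\,dt\,dr\leq\int_0^1\tau(a)\,da .
\end{equation}

Put $\sigma^2=\Var(\Vert X\Vert^2)$. Suppose that the law of $Y$ has a density at most $1/c$ with respect to $\nu$. This density has variance at most $1/c-1$ under $\nu$, and the Cauchy-Schwarz inequality gives
$$
\big|\,\EE\Vert Y\Vert^2-\EE\Vert X\Vert^2\big|\leq\sigma\sqrt{1/c-1}.
$$
By \eqref{domination}, this applies to $Y_1=Q(aU)$ with $c=a$, and to $Y_2=(X+Y_1)/2$ with $c=\sqrt a$. By the parallelogram identity,
$$
\tau(a)=2\,\EE\Vert X\Vert^2+2\,\EE\Vert Y_1\Vert^2-4\,\EE\Vert Y_2\Vert^2\leq2\sigma\sqrt{a^{-1}-1}+4\sigma\sqrt{a^{-1/2}-1}.
$$
The two square roots have integrals $\pi/2$ and $\pi/4$ over $]0,1[$. Hence $\Delta\leq2\pi\sigma$.

For the last claim, take $m=\lambda\delta_a+(1-\lambda)\delta_1$ with $0<\lambda<1$. Under the stronger convexity assumption, Jensen's inequality in the proof of Lemma \ref{lem:jac} gains a factor, and \eqref{pointwise} becomes
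$$
f(Q_m(u))\det D^2\psi_m(u)\geq a^\lambda\exp\Big(\frac{\kappa\lambda(1-\lambda)}{2}\Vert Q(u)-Q(au)\Vert^2\Big)w(u).
$$
The left-hand side has integral at most $1$ by Lemma \ref{lem:area}. Jensen's inequality then gives $\kappa(1-\lambda)\tau(a)\leq2\log(1/a)$. Letting $\lambda\to0$, we obtain
\begin{equation}\label{talagrand}
\tau(a)\leq\frac2\kappa\log\frac1a ,
\end{equation}
and \eqref{Delta} yields $\Delta\leq2/\kappa$.
\end{proof}

For a Gaussian distribution, $\Delta$ is thus at most twice the largest eigenvalue of the covariance matrix. This has the right order, since $\Delta=\Var(\Vert X\Vert)$ tends to $1/2$ as $d\to\infty$ in the standard Gaussian case.

For a centered log-concave distribution with identity covariance, the thin-shell theorem of Klartag and Lehec \cite{KL} states that $\Var(\Vert X\Vert^2)\leq Cd$ with a universal constant $C$. Then $\Delta=O(\sqrt d)$, whereas $\EE\Vert Q(U)\Vert^2=d$. The functions $S$, $E$ and $Q$ therefore agree in $L^2(U_d)$ up to a relative error $O(d^{-1/4})$.

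\section{Conclusion and perspectives}\label{sec:conclu}

In dimension at least two, the order of a superquantile contour does not by itself guarantee any probability content. It does under a convexity assumption on the distribution. The guarantee is then a power mean of the quantile levels being averaged, whatever the dimension and the anisotropy.

Three questions are left open. First, for log-concave distributions in a fixed dimension and with reference $U_d$, Remark \ref{rem:opt} determines the best lower bound only up to a factor $e^{1/d}$. We do not know whether the ball remains extremal in this larger class. Second, our upper bound on $\nu(\DD_\alpha)$ requires $s>0$, and we do not know whether the factor $d+1$ in \eqref{twosided} is needed. Third, Theorem \ref{thm:excess} raises the question of whether $\Delta$ is bounded by a universal constant for all log-concave distributions with identity covariance. This would be a center-outward version of the thin-shell theorem.

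\end{document}
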